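\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Vf}{V^{\mathrm{fix}}}

\title{Constrained Dynamic Pricing without Null Prices:\\ The Fluid Limit and When Fixed Prices Are Near-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic pricing on a resource network under multinomial logit (MNL) demand, when prices must lie in a given polytope and no product can be withdrawn while its resources last. The usual deterministic approximation can then underestimate the optimal revenue by any factor. We identify the correct fluid model, in which the seller steers the order of stock-outs, and we bound its error on every network. When the only constraints are price floors and caps, one fixed price vector solves this model, so fixed prices are asymptotically optimal on each given network. The capacity that this requires depends sharply on the network. Measure the loss of the best fixed prices relative to total capacity times the highest price. Suppose that the horizon is at most proportional to total capacity and that the no-purchase probability is bounded away from zero. With $m$ resources of average capacity $\bar c$ and at most two resources per product, the loss is $O(\min\{m\bar c^{-1/2},\bar c^{-1/4}\})$, and this order is attained. On totally unimodular networks it is $O(m\bar c^{-1/2})$. With three resources per product, every fixed price vector can lose a constant fraction of the optimal revenue even when all capacities exceed $(4/3)^m$. Capacity exponential in $m$ always suffices.
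\end{abstract}

\section{Introduction}

Much of network revenue management (RM) rests on a theorem of \citet{GvR97}. If demand is replaced by its mean, the resulting deterministic problem bounds the optimal revenue from above. For stationary demand with concave revenue, its solution is a fixed price vector, and posting that vector loses only about the square root of each capacity. The deterministic problem therefore serves as a benchmark, as a policy, and as the source of the multipliers used in decomposition methods.

The theorem assumes that each product has a \emph{null price}, at which its demand vanishes. Price constraints take this option away. \citet{SMC25} formulate network pricing under MNL demand with floors, caps and other linear constraints on prices. In their dynamic model, a product receives the null price only when its resources are insufficient. This describes any seller whose prices are capped and who must serve customers while stock lasts. They solve the static problem to any accuracy, and they treat the dynamic problem heuristically, starting from the usual deterministic approximation. In their simulations, fixed prices earn almost as much as their dynamic policy.

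We ask what replaces the theorem of Gallego and van Ryzin in this model, and when fixed prices are really enough. The difficulty is that a product can be stopped only by exhausting one of its resources. Each stock-out changes the times of later ones, so a small fluctuation can travel through the network and grow. Our contributions are the following.

\begin{enumerate}
\item \textbf{The Fluid Limit.} The usual approximation can be wrong by any factor (Example~\ref{ex}). We give the correct model for any polytope of prices. It has an optimal solution with at most $m+1$ price vectors, and with a single one if there are only floors and caps (Proposition~\ref{prop:structure}). Its value is NP-hard to approximate (Proposition~\ref{prop:hard}).

\item \textbf{An Error Bound for Every Network.} The classical square-root error is multiplied by a number $\Gamma(\bA)$ that depends only on the consumption matrix (Theorem~\ref{th:general}). It is at most $m$ for totally unimodular networks, such as hotel stays, and at most $2^{m-1}$ in general. Conversely, adding two resources and four products to any network yields instances in which the loss of fixed prices carries a factor $\Gamma(\bA)/m$ (Proposition~\ref{prop:converse}).

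\item \textbf{Two Resources per Product.} Here the error per unit of capacity does not grow with the network. With floors and caps, a horizon at most proportional to total capacity, and a no-purchase probability bounded away from zero, the relative loss of fixed prices is $O(\bar c^{-1/4})$ (Theorem~\ref{th:two}). The exponent $1/4$ is optimal (Theorem~\ref{th:two-lower}).

\item \textbf{Three Resources per Product.} Under the same conditions, all fixed prices can lose a constant fraction of the optimal revenue although every capacity is exponential in $m$ (Theorem~\ref{th:three}).
\end{enumerate}

\noindent\textbf{Paper Outline:} Section~\ref{sec:review} discusses earlier work and Section~\ref{sec:model} states the problem. Section~\ref{sec:fluid} develops the fluid model and its error bounds. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. Proofs are in the appendix.

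\medskip
\noindent\textbf{Notation:} Vectors and matrices are bold, and $[m]=\{1,\dots,m\}$. Row $i$ and column $j$ of $\bA$ are $\bA_i$ and $\bA^j$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum.

\section{Literature Review}\label{sec:review}

Static MNL pricing is concave in the purchase probabilities \citep{DKT09}. \citet{KLP14} and \citet{PM26} give convex formulations for certain classes of price constraints, and \citet{SMC25} handle arbitrary linear constraints by mixed-integer programming. These guarantees concern the static problem.

In dynamic pricing, the square-root loss of \citet{GvR97} was improved by adaptive policies to a logarithmic loss \citep{Jasin14} and to a constant \citep{WW22}, under regularity conditions. \citet{ZL13} develop resource decomposition for network pricing. With exogenous prices and assortment control, \citet{LvR08} prove asymptotic optimality of the deterministic linear program, and \citet{LWZ26} obtain constant regret under MNL choice. All these works rely on a convex deterministic problem that bounds the optimal revenue and ignores the order of stock-outs. In our setting that order affects revenue at first order.

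Stock-out substitution among separately stocked products has been studied in inventory planning \citep{MvR01}, including fluid models that proceed from one stock-out to the next \citep{HGS10}. At fixed prices, our fluid dynamics are the progressive filling procedure of max--min fairness, and Lemma~\ref{lm:list} is a version of its bottleneck characterization \citep{BG92}. \citet{AMO99} showed that max--min fair allocations can be exponentially sensitive to small changes. Theorem~\ref{th:three} exploits this phenomenon. Our continuous clock is the standard exponential embedding \citep{AK68}, and the first step in the proof of Lemma~\ref{lm:two} is a fluid form of the alternating-path argument for greedy matching \citep{BM08}. We know of no earlier counterpart of Theorems~\ref{th:general}--\ref{th:three}.

\section{Problem Formulation}\label{sec:model}

\subsection{Dynamic Pricing}

There are $n$ products and $m$ resources with positive integer capacities $\bc$. The consumption matrix $\bA\in\{0,1\}^{m\times n}$ has no zero column, and $L$ is the largest number of resources used by a product. Prices lie in a nonempty polytope
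\[
\cR=\{\br:\ l_j\le r_j\le u_j\ \ \forall j\in[n],\ \ \mathbf{B}\br\le\mathbf{d}\},\qquad 0\le l_j\le u_j<\infty .
\]
We call $\cR$ a \emph{box} if the constraints $\mathbf{B}\br\le\mathbf{d}$ are absent. Product $j$ has attraction $g_j(r_j)=e^{(a_j-r_j)/b_j}$, where $b_j>0$.

One customer arrives in each of $T$ periods. With remaining stock $\bx$, the available products are $S(\bx)=\{j:\bA^j\le\bx\}$. The seller posts $\br\in\cR$, and the customer buys $j\in S(\bx)$ with probability
\[
P_j(\br,S(\bx))=\frac{g_j(r_j)}{1+\sum_{k\in S(\bx)}g_k(r_k)} .
\]
This is problem [DP] of \citet{SMC25} with arrival probability one, as in their experiments. Their constraint on expected consumption holds automatically. We adopt the convention that a sold-out product keeps a nominal price in the constraints but cannot be bought. For a box the convention is immaterial.

Let $V$ be the optimal expected revenue over all policies, which may be randomized and history-dependent. Let $\Vf$ be the best expected revenue from posting one vector $\br\in\cR$ throughout. We write
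\[
\bar r=\max_j u_j,\qquad C=\sum_i c_i,\qquad \bar c=C/m .
\]
Every revenue lies in $[0,\bar rC]$. We call $(V-\Vf)/(\bar rC)$ the \emph{relative loss} of fixed prices. A family of instances is \emph{balanced} if $T/C$ and $\sum_jg_j(l_j)$ are bounded by a constant. The second condition says that the no-purchase probability is bounded away from zero.

\subsection{Deterministic Approximation}

The deterministic approximation used by \citet{SMC25} is
\[
[\mathbf{SP}^*]\qquad \max_{\br\in\cR}\Big\{T\sum_j r_jP_j(\br,[n])\ :\ T\sum_j\bA^jP_j(\br,[n])\le\bc\Big\}.
\]
It requires every resource to last until the end. This can make it infeasible, and it can be far from $V$ even when it is feasible.

\begin{example}\label{ex}
Fix a small rational $\delta>0$. Two products share one resource with $c/T=(1+\delta)/(2+\delta)$. Product 1 has the fixed price $\delta$ and attraction $1$. Product 2 has a price in $[1,2]$, with $g_2(1)=1$ and $g_2(2)=\delta$. In $[\mathbf{SP}^*]$ only $r_2=2$ is feasible, and it earns at most $3\delta c$. At $r_2=1$ the resource sells out early, half of it goes to product 2, and the revenue exceeds $c/2$ for large $T$.
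\end{example}

\section{Constrained Fluid Pricing}\label{sec:fluid}

\subsection{A Fluid Model with Stock-Outs}

We measure time by the mass $s$ of customers who have bought nothing. On this clock, an available product sells at a rate equal to its attraction, whatever else is offered.

A \emph{schedule} is a map $\br(\cdot):[0,\infty)\to\cR$ with finitely many constant pieces. Write $g_j(s)$ for $g_j(r_j(s))$. For real $\bc\ge0$, the cumulative sales $y_j(s)$ start at zero. They grow at rate $g_j(s)$ until the first time $\tau_j$ at which some resource $i$ of product $j$ has stock $x_i(s)=c_i-\bA_i\by(s)$ equal to zero, and they are constant afterwards. For real $T\ge0$, the season ends at the time $\bar s$ with $\bar s+\sum_jy_j(\bar s)=T$. Product $j$ is thus sold until $\theta_j=\min\{\tau_j,\bar s\}$. The fluid revenue and the fluid problem are
\[
F(\br(\cdot),\bc,T)=\sum_j\int_0^{\theta_j}r_j(s)g_j(s)\,ds,
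\qquad
[\mathbf{FP}]\quad \Phi(\bc,T)=\sup_{\br(\cdot)}F(\br(\cdot),\bc,T).
\]

\subsection{Solving the Fluid Problem}

A \emph{stock-out list} is a sequence $\omega=(i_1,\dots,i_q)$ of distinct resources, possibly empty. Let $k(j)$ be the position of the first listed resource that product $j$ uses, with $k(j)=q+1$ if there is none.

\begin{lemma}\label{lm:list}
Fix a schedule, a list $\omega$ and times $0\le s_1\le\dots\le s_{q+1}$, and put $y_j=\int_0^{s_{k(j)}}g_j(s)\,ds$. If
\begin{equation}\label{eq:list}
\bA\by\le\bc,\qquad \bA_i\by=c_i\ \ \forall i\in\omega,\qquad s_{q+1}+\sum_jy_j=T,
\end{equation}
then $\bar s=s_{q+1}$ and $\theta_j=s_{k(j)}$ for all $j$. Every fluid trajectory has such a description.
\end{lemma}

\begin{proposition}\label{prop:structure}
Problem $[\mathbf{FP}]$ has an optimal schedule with at most $m+1$ pieces. If $\cR$ is a box, it has a constant optimal schedule, and $\Phi$ is the largest value, over all lists $\omega$, of the concave program
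\begin{align*}
\max_{\by,\ 0\le s_1\le\dots\le s_{q+1}}\quad&\sum_jy_j\Big(a_j-b_j\ln\frac{y_j}{s_{k(j)}}\Big)\\
\text{subject to}\quad&\eqref{eq:list}\ \text{ and }\ g_j(u_j)s_{k(j)}\le y_j\le g_j(l_j)s_{k(j)}\quad\forall j\in[n].
\end{align*}
\end{proposition}

Terms with $y_j=0$ are read as zero. The empty list gives exactly $[\mathbf{SP}^*]$. There are exponentially many lists, and no efficient substitute exists unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{prop:hard}
For every $\epsilon>0$, it is NP-hard to approximate $\Phi$ within a factor $m^{1-\epsilon}$, even when $\cR$ is a box and $L=2$.
\end{proposition}

\subsection{Approximation Errors}

A schedule is implemented by its \emph{clock policy}. The seller keeps a clock $s$, initially zero. Before each customer, the seller advances the clock to the next point of a simulated Poisson process of rate $1+\sum_{j\in S(\bx)}g_j(\cdot)$, and posts $\br(s)$. For a constant schedule this is the fixed-price policy.

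The classical proof that the deterministic value bounds $V$ averages over sample paths. That argument is unavailable here, because different paths follow different lists. We use instead the fact that each sample path is exactly a fluid trajectory for perturbed data.

\begin{lemma}\label{lm:embed}
For every policy there are a random schedule $\br(\cdot)$ and random $\bc'\ge0$, $T'\ge0$ such that the expected revenue equals $\E F(\br(\cdot),\bc',T')$, and
\[
\E|c_i'-c_i|\le\sqrt{c_i}\quad\forall i\in[m],\qquad \E|T'-T|\le\sqrt T .
\]
For a clock policy, $\br(\cdot)$ can be taken to be its own deterministic schedule.
\end{lemma}

It remains to bound the effect of the perturbation.

\begin{definition}
The \emph{amplification factor} $\Gamma(\bA)$ is the maximum of $\|\bQ^{-1}\|_1$ over all square submatrices $\bQ$ of $\bA$ that are lower triangular with unit diagonal after a reordering of rows and columns.
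\end{definition}

If $L=1$, then $\bQ=\mathbf I$ and $\Gamma=1$. If $L=2$, then $\bQ-\mathbf I$ is nilpotent with norm at most one, so $\Gamma\le m$. If $\bA$ is totally unimodular, then $\bQ^{-1}$ has entries in $\{0,\pm1\}$, so again $\Gamma\le m$. In general, each step of forward substitution at most doubles the absolute sum of a column, so $\Gamma\le2^{m-1}$.

\begin{lemma}\label{lm:lip}
For every schedule and all $\bc,\bc'\ge0$ and $T,T'\ge0$,
\[
|F(\br(\cdot),\bc,T)-F(\br(\cdot),\bc',T')|\le\bar r\big(\Gamma(\bA)\|\bc-\bc'\|_1+|T-T'|\big).
\]
\end{lemma}

\begin{theorem}\label{th:general}
For any instance, let
\[
\mathcal E=\bar r\Big(\Gamma(\bA)\sum_i\sqrt{c_i}+\sqrt T\Big).
\]
Then $|V-\Phi(\bc,T)|\le\mathcal E$, and the clock policy of the optimal schedule in Proposition~\ref{prop:structure} earns at least $V-2\mathcal E$. In particular, $V-\Vf\le2\mathcal E$ if $\cR$ is a box.
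\end{theorem}

Thus $[\mathbf{FP}]$ is the fluid limit when $\bc$ and $T$ grow proportionally on a given network. For balanced instances with a box, the relative loss is $O(\Gamma(\bA)/\sqrt{\bar c})$. An average capacity of order $m^2/\epsilon^2$ gives relative loss $\epsilon$ on totally unimodular networks, and one of order $4^m/\epsilon^2$ does so on all networks.

Even the polynomial bound says little for an airline with more flights than seats per flight. For $L\le2$ we can remove the dependence on $m$. Define
\[
D=\frac{T\sum_jg_j(l_j)}{C},\qquad
\kappa=\begin{cases}1&\text{if $\cR$ is a box},\\ \max_je^{(u_j-l_j)/b_j}&\text{otherwise},\end{cases}
\qquad \Lambda=\kappa\ln(e+D).
\]

\begin{lemma}\label{lm:two}
Let $L\le2$, and let the schedule satisfy $g_j(s)\le\kappa g_j(s')$ for all $j,s,s'$. For every $\bc'\ge0$ and every integer $K\ge\ln(e+D)$,
\[
|F(\br(\cdot),\bc,T)-F(\br(\cdot),\bc',T)|\le\bar r\big(K\|\bc-\bc'\|_1+4\Lambda C/K\big).
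\]
\end{lemma}

Intuitively, with two resources per product a discrepancy in stock moves from one resource to the next without growing. It can affect many products on its way, but a large discrepancy needs time for each move.

\begin{theorem}\label{th:two}
If $L\le2$, all conclusions of Theorem~\ref{th:general} also hold with
\[
\mathcal E=\bar r\big(5\sqrt{\Lambda}\,C\,\bar c^{-1/4}+\sqrt T\big).
\]
For balanced instances with a box and $L\le2$, the relative loss of fixed prices is therefore $O(\min\{m\bar c^{-1/2},\bar c^{-1/4}\})$.
\end{theorem}

\section{Limits of Fixed Prices}\label{sec:lower}

The following bounds apply to the best fixed prices, however they are computed. In every instance of this section, $\cR$ is a box, all $b_j$ equal one, $\sum_jg_j(l_j)=1$, and $T/C$ is bounded by an absolute constant. The instances are thus balanced. Most of their products have a prescribed price, $l_j=u_j$. We write $\epsilon_0>0$ and $N_0$ for absolute constants.

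First, a large amplification factor can always be turned into a large loss.

\begin{proposition}\label{prop:converse}
To any consumption matrix $\bA$ with $m$ rows one can add two resources and four products so that the following holds. For all sufficiently large $N$, the enlarged network has an instance with $\bar r\le4$, capacities in $[6N,30mN]$, and
\[
V-\Vf\ge\epsilon_0\,\Gamma(\bA)\sqrt N/m .
\]
\end{proposition}

Second, both terms in the rate of Theorem~\ref{th:two} are sharp.

\begin{theorem}\label{th:two-lower}
For every integer $N\ge N_0$ and every $m$ divisible by four, there is an instance with $m$ resources, $L=2$, prices in $[1,4]$ and capacities in $[6N,45N]$ such that
\[
V-\Vf\ge\epsilon_0\,\bar rC\,\min\{mN^{-1/2},N^{-1/4}\}.
\]
\end{theorem}

The construction uses pairs of resources that ought to sell out together. Dynamic prices can synchronize a pair, whereas fixed prices miss by about $\sqrt N$ units. A miss in either direction consumes extra capacity on a long path, and these errors add up along the path.

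Third, no bound that vanishes uniformly in the size of the network holds for $L=3$.

\begin{theorem}\label{th:three}
For every sufficiently large odd $m$, there is an instance with $m$ resources, $L=3$, prices in $[1,7]$ and every capacity greater than $(4/3)^m$, such that
\[
V-\Vf\ge\epsilon_0\,\bar rC\ge\epsilon_0V .
\]
\end{theorem}

Here a binomial fluctuation at the first stock-out is doubled at each level of a cascade. By the last level it is a constant fraction of the total capacity, and only a dynamic price can respond to it. Together with Theorem~\ref{th:general}, this shows that the capacity needed to guarantee a small constant relative loss is $2^{\Theta(m)}$ when $L=3$. When $L=2$ it does not depend on $m$.

\section{Conclusion}\label{sec:concl}

When prices are bounded and available products must be offered, the fluid limit of MNL network pricing is an optimization over the order of stock-outs. Under floors and caps, fixed prices remain asymptotically optimal, though they need not be those of the usual deterministic problem. For balanced instances, the convergence is uniform over networks with two resources per product, at the sharp rate $\bar c^{-1/4}$, and it can require exponential capacity with three. We leave open whether hotel networks with bounded stays admit a rate independent of $m$, and what happens under nested logit demand, where the clock no longer decouples the products.

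\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lm:list}}
Define $y_j(s)=\int_0^{\min\{s,s_{k(j)}\}}g_j$, and let $s<s_{q+1}$. If $s<s_{k(j)}$, every resource of $j$ has stock at least $y_j-y_j(s)>0$. If $s\ge s_{k(j)}$, then $k(j)\le q$ and all products that use $i_{k(j)}$ have stopped, so that resource has stock zero. Hence $\by(\cdot)$ follows the fluid dynamics up to $s_{q+1}$, and the last equation in \eqref{eq:list} gives $\bar s=s_{q+1}$. Conversely, given a trajectory, list the resources that are empty by time $\bar s$ in the order of their stock-out times. \qed

\subsection{Proof of Proposition~\ref{prop:structure}}
Fix a list. In phase $k$, between $s_{k-1}$ and $s_k$ with $s_0=0$, the products on sale are $S_k=\{j:k(j)\ge k\}$. Serving a unit mass of customers in this phase at prices $\br$ produces the consumption and revenue vector $\sum_{j\in S_k}P_j(\br,S_k)(\bA^j,r_j)$. As $k$ and $\br$ vary, these vectors form a compact set $\mathcal K\subset\mathbb R^{m+1}$.

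By Lemma~\ref{lm:list}, the outcomes of schedules with this list are exactly the points of $T\operatorname{conv}\mathcal K$ whose consumption is at most $\bc$, with equality on the list. Indeed, any such point is a finite mixture, and its terms can be played in the order of their phases. This set is compact, so the best revenue is attained if the set is nonempty. Optimizing the weights of an optimal mixture is a linear program with $m+1$ rows, and a basic optimal solution has at most $m+1$ positive weights. There are finitely many lists, so the first claim follows.

Now let $\cR$ be a box, and describe any schedule as in Lemma~\ref{lm:list}. If $\theta_j>0$, replace $r_j(\cdot)$ by the constant price with attraction $y_j/\theta_j$, which lies in $[l_j,u_j]$. If $\theta_j=0$, use any admissible price. Conditions \eqref{eq:list} are unchanged, so the selling times are unchanged. The revenue rate at attraction $w$ is $w(a_j-b_j\ln w)$, which is concave in $w$. By Jensen's inequality the revenue does not fall. The stated program is Lemma~\ref{lm:list} written for constant schedules, and its objective is a sum of perspectives of concave functions. \qed

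\subsection{Proof of Proposition~\ref{prop:hard}}
Take a graph with $m$ vertices and independence number $\alpha$. Put $M=e^m\ge2m$ and $T=m+1$. Each vertex is a resource of capacity one with two products of its own. The first has price $1$ and attraction $1$. The second has a price in $[0,1/m]$, with $a_j=1/m$ and $b_j=1/(2m^2)$, so its attraction ranges from $M^2$ down to $1$. Each edge is a product that uses its two endpoints and has price $0$ and attraction $M$. All resources are empty by time $1/2$, before the season ends.

Given a maximum independent set, price the second products at $1/m$ on the set and at $0$ elsewhere. The other resources are empty by time $M^{-2}$, so each edge sells at most $1/M$. Each resource in the set therefore splits at least half of its capacity equally between its two products. Thus $\Phi\ge\alpha/4$.

Under any schedule, every edge stops by time $1/M$, so the resources that last longer form an independent set. The first products earn at most $\alpha+m/M$ and the second products earn at most $1$. Thus $\Phi\le3\alpha$. For every $\epsilon>0$ it is NP-hard to approximate $\alpha$ within $m^{1-\epsilon}$ \citep{Zuck07}, and the claim follows. \qed

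\subsection{Proof of Lemma~\ref{lm:embed}}
Given a policy, let each period last an exponential time of rate $1+\sum_{j\in S(\bx)}g_j(r_j)$, independent of the customer's choice given the posted prices and the past. Record the choice at the end of the period. The posted prices form a predictable schedule, which we extend by a constant after the time $\hat s$ of the $T$th event. No-purchases have intensity $1$, and sales of $j$ have intensity $g_j(s)$ while $j$ is available. A clock policy has the same intensities by construction, with its own schedule.

Let $Y_j$ be the sales of $j$, let $\theta_j\le\hat s$ be the length of time for which $j$ is available, and put $y_j=\int_0^{\theta_j}g_j$. Define
\[
\bc'=(\bc-\bA\mathbf Y)+\bA\by,\qquad T'=\hat s+\sum_jy_j .
\]
List the resources that sell out, in order and with their stock-out times, and set $s_{q+1}=\hat s$. Then \eqref{eq:list} holds for $(\bc',T')$. By Lemma~\ref{lm:list}, $F(\br(\cdot),\bc',T')=\sum_j\int_0^{\theta_j}r_jg_j$. This is the compensator of the revenue, so the two have the same mean.

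Finally, $c_i-c_i'=\bA_i(\mathbf Y-\by)$ is a counting process minus its compensator. Its second moment is therefore $\E[\bA_i\mathbf Y]\le c_i$. The same argument for the count of all events gives $\E(T-T')^2=T$. \qed

\subsection{Proof of Lemma~\ref{lm:lip}}
Changing $T$ changes the revenue by at most $\bar r|T-T'|$, so assume $T'=T$. Let $\by(\cdot)$ and $\by'(\cdot)$ be the two trajectories, continued past the end of the season. Each $|y_j(s)-y_j'(s)|$ is nondecreasing in $s$. We first show that
\begin{equation}\label{eq:rev}
|F(\br(\cdot),\bc,T)-F(\br(\cdot),\bc',T)|\le\bar r\,\|\by(T)-\by'(T)\|_1 .
\end{equation}
Suppose that the first season ends no later than the second, at $\bar s\le T$. Up to $\bar s$, let $\Delta^+$ be the sales made only in the first system and $\Delta^-$ those made only in the second. All other sales occur at the same prices in both. At time $\bar s$ the second system has $\Delta^+-\Delta^-$ customers left. Each system therefore has at most $\Delta^+$ unmatched sales in its season, which gives \eqref{eq:rev}.

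It remains to show that $\bc\mapsto\by(\infty)$ is $\Gamma(\bA)$-Lipschitz in the $1$-norm. Every product eventually stops. So Lemma~\ref{lm:list}, with a long season, describes $\by(\infty)$ by a list with $k(j)\le q$ for all $j$. Delete the positions $k$ for which $\mathcal J_k=\{j:k(j)=k\}$ is empty.

Fix such a list, and fix for each $k$ the closed piece of the schedule that contains $s_k$. For $j\in\mathcal J_k$, the sales $y_j$ are then affine in $s_k$ with some slope $w_j>0$. The vectors $\bc$ compatible with these choices form a projection of a polyhedron, hence a closed polyhedron. Finitely many such polyhedra cover $\mathbb R^m_+$. By subdividing the segment from $\bc$ to $\bc'$, we may assume that both lie in one of them.

Put $p_j=w_j/\sum_{h\in\mathcal J_k}w_h$ for $j\in\mathcal J_k$. Then $y_j-y_j'=p_jz_k$ for some $\bz\in\mathbb R^q$, and $\|\by-\by'\|_1=\|\bz\|_1$. The equalities in \eqref{eq:list} give $\bar\bQ\bz=(\bc-\bc')_\omega$, where column $k$ of $\bar\bQ$ is $\sum_{j\in\mathcal J_k}p_j\bA^j$ restricted to the listed rows.

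Choose one product from each $\mathcal J_k$ independently, with probabilities $p_j$. The chosen columns form a random unit lower triangular submatrix $\bQ$ of $\bA$ with mean $\bar\bQ$. Both matrices have determinant one, and cofactors are multilinear in the columns. Independence thus gives $\bar\bQ^{-1}=\E[\bQ^{-1}]$. Hence $\|\bz\|_1\le\Gamma(\bA)\|\bc-\bc'\|_1$. \qed

\subsection{Proof of Theorem~\ref{th:general}}
The bound of Lemma~\ref{lm:lip} passes to the supremum $\Phi$. By Lemma~\ref{lm:embed}, any policy earns at most $\E\Phi(\bc',T')\le\Phi(\bc,T)+\mathcal E$. The clock policy of an optimal schedule $\br^*(\cdot)$ earns $\E F(\br^*(\cdot),\bc',T')\ge\Phi(\bc,T)-\mathcal E$. For a box, $\br^*(\cdot)$ can be taken constant by Proposition~\ref{prop:structure}. \qed

\subsection{Proof of Lemma~\ref{lm:two}}
Let $\bz(s)=\bx(s)-\bx'(s)$ be the difference of the stocks, a piecewise linear function. Put $\chi_j=1$ if $j$ is available only in the first system, $\chi_j=-1$ if only in the second, and $\chi_j=0$ otherwise. For almost every $s$,
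\[
\frac{d}{ds}\|\bz\|_1=-\sum_jg_j(s)\,\chi_j\sum_{i:\,a_{ij}=1}\operatorname{sgn}z_i .
\]
If $\chi_j\ne0$, one resource of $j$ is empty in exactly the system where $j$ is unavailable, and that resource has $\operatorname{sgn}z_i=\chi_j$. There is at most one other resource, so the term of $j$ is nonpositive. Hence
\begin{equation}\label{eq:nonexp}
\|\bz(s)\|_1\le\|\bc-\bc'\|_1\qquad\forall s\ge0 .
\end{equation}

Let $\eta=(1+D)^{1/K}-1$, so that $\eta\le2\ln(1+D)/K$. Define $t_k=(T/D)((1+\eta)^k-1)$. Then $t_0=0$, $t_K=T$ and $t_k-t_{k-1}=\eta(t_{k-1}+T/D)$. The sales of $j$ agree in the two systems until $\alpha_j=\min\{\tau_j,\tau_j'\}$. For each product with $\alpha_j<T$, take $k$ with $t_{k-1}\le\alpha_j<t_k$, and split its discrepancy at $t_k$.

The discrepancy accumulated before $t_k$ is at most
\[
\eta(\alpha_j+T/D)\sup_sg_j(s)\le\eta\big(\kappa y_j(\infty)+(T/D)g_j(l_j)\big).
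\]
Summed over all products, this is at most $\eta(\kappa+1)C\le4\Lambda C/K$.

At time $t_k$, product $j$ uses a resource $i$ that is empty in one system. Its later sales in the other system come out of the stock of $i$ there, which equals $|z_i(t_k)|$. All products with the same index $k$ therefore accumulate at most $\|\bz(t_k)\|_1$ after $t_k$. Summing over $k\in[K]$ and using \eqref{eq:nonexp} gives
\[
\|\by(T)-\by'(T)\|_1\le K\|\bc-\bc'\|_1+4\Lambda C/K .
\]
The lemma follows from \eqref{eq:rev}. \qed

\subsection{Proof of Theorem~\ref{th:two}}
Let $\Sigma=\sum_i\sqrt{c_i}\le C\bar c^{-1/2}$. If $\Lambda>4C/\Sigma$, then $\mathcal E\ge\bar rC$ and there is nothing to prove. Otherwise $K=\lceil2\sqrt{\Lambda C/\Sigma}\,\rceil$ is at least $\Lambda$, so Lemma~\ref{lm:two} applies. Its condition on the schedule holds for all schedules if $\cR$ is not a box, and for constant schedules if it is. By Proposition~\ref{prop:structure}, its bound passes to $\Phi$ in both cases. Now repeat the proof of Theorem~\ref{th:general}, changing first $T'$ to $T$ and then $\bc'$ to $\bc$. The expected error is at most
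\[
\bar r\big(\sqrt T+K\Sigma+4\Lambda C/K\big)\le\bar r\big(\sqrt T+4\sqrt{\Lambda C\Sigma}+\Sigma\big)\le\mathcal E .
\]
For the last claim, combine this with Theorem~\ref{th:general} and $\Gamma(\bA)\le m$. In a balanced family with a box, $\Lambda=O(1)$ and $\sqrt T/C=O(\bar c^{-1/2})$. \qed

\section{Constructions for the Lower Bounds}

We describe each instance by request rates. Product $j$ has a rate $w_j$, which is constant if its price is prescribed and proportional to $e^{-r_j}$ otherwise. Let $w_\emptyset$ be the sum of the largest rates. Take $b_j=1$, choose $a_j$ so that $g_j=w_j/w_\emptyset$, and set $T=C+\lceil100w_\emptyset\rceil$. In every construction $w_\emptyset=O(C)$, so the instance is balanced.

After rescaling the clock of Lemma~\ref{lm:embed}, requests arrive in independent Poisson streams with these rates, and a request is accepted exactly when its product is available. A stream with a flexible price is obtained by thinning a stream of the largest rate. We ignore the end of the season, which can only increase $\Vf$. Our lower bounds on $V$ count only sales before time $50$. The season ends earlier with probability $e^{-\Omega(w_\emptyset)}$, at a cost of $o(1)$ in revenue.

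\subsection{Two Building Blocks}

A \emph{regulator} has two resources, each of capacity $6N$, and four products. The seller controls $\phi\in[1-\beta,1+\beta]$ through the price of $f$, where $0<\beta\le1/2$ is fixed.
\[
\begin{array}{l|cccc}
\text{product}&e_{12}&e_1&e_2&f\\\hline
\text{resources}&1,2&1&2&1\\
\text{rate}&4N&N&2N&\phi N\\
\text{price}&3&1&1&3-\ln\phi
\end{array}
\]
Run it alone until the resources sell out, at times $\sigma_1$ and $\sigma_2$. Let $U=N|\sigma_1-\sigma_2|$, and let $3N+J$ be the total sales of $e_1$ and $e_2$. The \emph{feedback policy} uses $\phi=1+N^{-1/3}$ when resource 1 has more stock than resource 2, and $\phi=1-N^{-1/3}$ otherwise.

\begin{lemma}\label{lm:reg}
There is an absolute constant $\gamma>0$ such that the following hold for large $N$.
\begin{enumerate}
\item[(i)] Under every policy, $\E(J-U)=0$ and $\E(J-U)^2\le8N$. Also $|J|=O(\beta N)$, except with probability $e^{-\Omega(\beta^2N)}$.
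\item[(ii)] Every fixed price earns at most $18N$ in expectation and has $\Pr(U\ge\sqrt N)\ge\gamma$.
\item[(iii)] The feedback policy earns $18N-O(N^{1/3})$ in expectation and has $\E U^2=o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y_{12},Y_1,Y_2,Y_f$ for the sales. Since $Y_{12}+Y_2=6N$, we have $J=Y_1+Y_2/2-Y_{12}/2$. Its compensator is $N(\sigma_1+\sigma_2-2\min\{\sigma_1,\sigma_2\})=U$. Thus $J-U$ has mean zero and second moment $\E[Y_1+(Y_2+Y_{12})/4]\le8N$.

Except with probability $e^{-\Omega(\beta^2N)}$, all request counts up to time $7$ are within $O(\beta N)$ of their means at $\phi=1$, and the regulator has sold out by then. In that case both stocks equal $6N(1-s)+O(\beta N)$ until the first stock-out. That stock-out occurs at time $1+O(\beta)$ and leaves $O(\beta N)$ units. This proves (i).

Using also $Y_{12}+Y_1+Y_f=6N$, the expected revenue is
\[
18N+N\,\E\int_0^{\sigma_1}\big(\phi(1-\ln\phi)-1\big)\,ds .
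\]
The integrand is nonpositive and of order $(\phi-1)^2$, and $N\E\sigma_1=\E Y_1\le6N$. This gives both revenue claims.

Fix $\phi\ge1$ and put $h=N^{-1/2}$. Consider three independent events:
\begin{itemize}
\item $e_{12}$ has at least $4N$ requests by time $1$, and at most $4N+5\sqrt N$ by time $1+h$;
\item $e_1$ and $f$ together have at least $2N$ requests by time $1$;
\item $e_2$ has fewer than $2N-5\sqrt N$ requests by time $1+h$.
\end{itemize}
By the central limit theorem, their probabilities are bounded away from zero, uniformly in $\phi$. Together they give $\sigma_2>1+h$ and then $\sigma_1\le1$. For $\phi\le1$, exchange the roles of the two resources. This proves (ii).

Under feedback, the difference of the stocks is a birth--death chain until the first stock-out. At a nonzero state, the odds of a step away from zero are at most $1-N^{-1/3}/3$. An excursion from zero thus exceeds distance $k$ with probability at most $\exp(-kN^{-1/3}/3)$, and there are at most $12N$ excursions. The stock left at the first stock-out therefore has second moment $O(N^{2/3}\ln^2N)$. It is then sold at rate at least $N$, which proves (iii).
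\end{proof}

The second block is a \emph{fed triangular network}. Let $\bQ$ be a $q\times q$ unit lower triangular consumption matrix with $q\le\sqrt N$, and give each of its products rate $N$. Put $G=\lfloor N/q\rfloor$ and $n_k=20N+kG$. Some resources $k$ are \emph{fed}: each has its own regulator, whose products $e_1$ and $e_2$ also use $k$. The capacity of $k$ is $(\bQ\bn)_k$, plus $3N$ if it is fed. Each regulator uses a fixed price or the feedback policy. Let $J_k$ be the value of $J$ when the regulator of $k$ runs alone on its own streams, with $J_k=0$ if $k$ is not fed.

\begin{lemma}\label{lm:fed}
Outside an event of probability $O(q)e^{-\Omega(N/q^2)}$, the following hold.
\begin{enumerate}
\item[(i)] Each regulator behaves as if alone and sells out by time $7$. The products of $\bQ$ sell as they would with capacities $\bQ\bn-\bJ$ and no regulators.
\item[(ii)] For every integer vector $\bJ'$ with $\|\bQ^{-1}\bJ'\|_\infty\le G/4$, the network $\bQ$ with capacities $\bQ\bn-\bJ'$ sells exactly $\boldsymbol\nu=\bn-\bQ^{-1}\bJ'$, all by time $22$. Resource $k$ sells out at the $\nu_k$th request for product $k$.
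\end{enumerate}
\end{lemma}

\begin{proof}
By Poisson tail bounds, outside such an event each $e_1$ and each $e_2$ has $6N$ requests by time $7$, and the request count of each product of $\bQ$ differs from $Ns$ by less than $G/4$ for all $s\le22$. By time $7$, a resource used by $d\ge1$ products of $\bQ$ has lost at most $7.25Nd+12N<20Nd$ units. So it is still in stock when the regulators finish, which gives (i).

For (ii), let $\sigma_k$ be the time of the $\nu_k$th request for product $k$. Then $|N\sigma_k-n_k|<G/2$, so $\sigma_1<\dots<\sigma_q\le22$. Suppose that exactly the first $\nu_k$ requests for each product $k$ are accepted. Resource $k$ is used only by product $k$ and earlier products, so it sells out exactly at $\sigma_k$. Product $k$ uses only resource $k$ and later resources, so it is available exactly until $\sigma_k$. This pattern therefore agrees with the acceptance rule.
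\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}
Choose a triangular submatrix $\bQ$ and a column $\bz$ of $\bQ^{-1}$, say column $h$, with $\|\bz\|_1=\Gamma(\bA)$. Let $Z\ge1$ be the sum of the positive entries of $\bz$. For $k\neq h$ we have $z_k=-\sum_{j<k}Q_{kj}z_j\ge-Z$, so $Z\ge\Gamma(\bA)/m$.

Form the fed network on $\bQ$ in which only $h$ is fed. Product $k$ has price $1$ if $z_k>0$ and price $0$ otherwise. Give the other resources of $\bA$ capacity $30mN$, and give its other products price $0$ and rate $e^{-N}$. Except with exponentially small probability, they play no role before time $22$.

Choose $\beta$ so small that $|J|\,\Gamma(\bA)\le G/4$ on the likely event of Lemma~\ref{lm:reg}(i). By Lemma~\ref{lm:fed}, the products of $\bQ$ then earn a constant minus $ZJ$, except with exponentially small probability. Every fixed price has $\E J\ge\gamma\sqrt N$, whereas feedback has $\E J=o(\sqrt N)$. Adding the regulator's revenue gives $V-\Vf\ge(\gamma-o(1))Z\sqrt N$. \qed

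\subsection{Proof of Theorem~\ref{th:two-lower}}
Let $\delta>0$ be a small absolute constant. Suppose first that $m=4\ell$ with $\ell\le\delta N^{1/4}$. Let $\bQ$ be the path of size $q=2\ell$: product $k<q$ uses resources $k$ and $k+1$, and product $q$ uses resource $q$. Odd products have price $2$ and even products have price $1$. Feed every odd resource, with $\beta=1/2$. The network has $L=2$ and the stated prices and capacities.

For a vector $\bJ$ supported on odd indices, put $S_i=J_1+J_3+\dots+J_{2i-1}$. Entries $2i-1$ and $2i$ of $\bQ^{-1}\bJ$ are $S_i$ and $-S_i$. If all $|S_i|\le G/4$, Lemma~\ref{lm:fed} shows that the path earns
\begin{equation}\label{eq:path}
R_0-\sum_{i=1}^{\ell}S_i,\qquad\text{where } R_0=\sum_{i=1}^{\ell}(2n_{2i-1}+n_{2i}).
\end{equation}

\emph{Exceptional events.} Suppose the $J_k$ are independent, with means in $[0,\sqrt N]$ and second moments $O(N)$. For small $\delta$ we have $\ell\sqrt N\le G/8$. Kolmogorov's inequality then gives
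\[
\Pr\big(\max_i|S_i|>G/4\big)=O(\ell N/G^2)=O(\ell^3/N).
\]
The exceptional event of Lemma~\ref{lm:fed} obeys the same bound. All revenues are $O(\ell N)$, and $\sum_iS_i$ has $L^2$ norm $O(\ell^2\sqrt N)$. By the Cauchy--Schwarz inequality, ignoring these events changes the expectations below by $O(\ell^4)+o(\ell^2\sqrt N)$.

\emph{Feedback.} Use the feedback policy in every regulator. Then $\E J_k=o(\sqrt N)$, so \eqref{eq:path} and Lemma~\ref{lm:reg} give
\[
V\ge R_0+18\ell N-O(\ell^4)-o(\ell^2\sqrt N).
\]

\emph{Fixed prices.} Now $J_k$ may be too large for \eqref{eq:path}, so we truncate it. For odd $k$ let $\tilde J_k=J_k-\lceil(U_k-\sqrt N)^+\rceil\le J_k$. By Lemma~\ref{lm:reg}, these variables are independent, with means in $[\gamma\sqrt N-1,\sqrt N]$ and second moments $O(N)$. Let $\tilde S_i$ be their partial sums.

Run the path with capacities $\bQ\bn-\bJ$ and with capacities $\bQ\bn-\tilde\bJ$ on the same requests, and call the stocks $\bx$ and $\tilde\bx$. We claim that at all times $x_k\le\tilde x_k$ for odd $k$ and $x_k\ge\tilde x_k$ for even $k$. This holds initially. If a request is accepted only in the first system, its even resource is empty in the second and not in the first, so both inequalities survive. If it is accepted only in the second system, the same reasoning applies to its odd resource.

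Each odd resource therefore sells out no later in the first system than in the second. If all $|\tilde S_i|\le G/4$, Lemma~\ref{lm:fed}(ii) bounds the actual sales by $Y_{2i-1}\le n_{2i-1}-\tilde S_i$. The capacity of resource $2i$ gives $Y_{2i-1}+Y_{2i}\le n_{2i-1}+n_{2i}$. Adding these inequalities, the path earns at most $R_0-\sum_i\tilde S_i$. Hence
\[
\Vf\le R_0+18\ell N-\tfrac{\gamma}{2}\ell^2\sqrt N+O(\ell^4)+o(\ell^2\sqrt N).
\]
Since $\ell^4\le\delta^2\ell^2\sqrt N$, a small $\delta$ and a large $N_0$ give $V-\Vf\ge\gamma\ell^2\sqrt N/4$. This is $\Omega(C\ell/\sqrt N)$, because $C=\Theta(\ell N)$.

For larger $m$, write $m/4$ as a sum of integers $\ell$ between $\delta N^{1/4}/3$ and $\delta N^{1/4}$, and take disjoint copies of the network with these sizes. The copies evolve independently on the continuous clock. Their losses add up to $\Omega(CN^{-1/4})$. \qed

\subsection{Proof of Theorem~\ref{th:three}}
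Let $m=2K+3$, and let $M\ge100$ be a constant chosen below. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend on neither $M$ nor $K$. For $0\le k\le K$ put
\[
W=M(8/3)^K,\quad w_k=W(2/3)^{K-k},\quad \varepsilon_k=(3/4)^{K-k},\quad n_k=\lceil w_k(1+\varepsilon_k)\rceil,\quad H=\lceil W\rceil .
\]
Then $w_k\varepsilon_k=2^{k-K}W$ and $w_k\varepsilon_k^2=M(8/3)^k$.

\emph{The network.}
\begin{itemize}
\item Level $0$ has one resource of capacity $2n_0$, shared by two products of rate $w_0$. The second product also uses both resources of level $1$.
\item Level $k\in[K]$ has two resources, each with its own product of rate $w_k$. For $k<K$, each of these products also uses both resources of level $k+1$. Each capacity is $n_0+n_1$ at level $1$, and $2n_{k-1}+n_k$ at level $k\ge2$.
\item A resource $X$ of capacity $n_K+H$ is used by one product of level $K$ and by a product $f$. A resource $X'$ of capacity $2H$ is used by $f$ and by a product $o$ of rate $H/10$.
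\end{itemize}
Product $f$ has rate $\phi H/10$ at price $6-\ln\phi$, where $\phi\in[1/2,2]$. All other prices equal $1$. We have $L=3$ and $C=\Theta(H)$, and every capacity is at least $w_0=M(16/9)^K>(4/3)^m$.

\emph{The cascade.} Among the first $2n_0$ requests at level $0$, let $n_0+\xi$ be for the second product. This count is binomial with parameters $2n_0$ and $1/2$. Define
\[
\nu_k=n_k+(-1)^k2^{k-1}\xi\quad(k\in[K]),\qquad \zeta=\frac{n_K-\nu_K}{2H}.
\]
If each product of level $k$ sells $\nu_k$ units, all resources of the levels are exactly used up. The variable $\zeta$ is symmetric, and $\E\zeta^2=\Theta(4^Kw_0/W^2)=\Theta(1/M)$. Let $\mathcal G$ be the event that:
\begin{enumerate}
\item[(a)] $|\zeta|\le1/100$;
\item[(b)] the $2n_0$th request at level $0$, and the $\nu_k$th request for each product of each level $k\ge1$, arrive within $\varepsilon_k/10$ of time $1+\varepsilon_k$, where $k$ is the level;
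\item[(c)] at their largest rates, $f$ and $o$ together have fewer than $0.9H$ requests by time $2.1$, and $o$ has at least $2H$ requests by time $50$.
\end{enumerate}
This event does not depend on the policy. Condition (a) fails with probability $O(1/M)$. Given $\xi$ satisfying (a), we have $|\nu_k-n_k|\le w_k\varepsilon_k/25$. Each time in (b) then has mean within $\varepsilon_k/20$ of $1+\varepsilon_k$ and variance at most $3/w_k$. By Chebyshev's inequality, (b) fails with probability $O(\sum_k1/(w_k\varepsilon_k^2))=O(1/M)$. Condition (c) fails with probability $e^{-\Omega(H)}$. Hence $\Pr(\mathcal G)=1-O(1/M)$.

On $\mathcal G$, the times in (b) increase from each level to the next, because $1.1\varepsilon_k<0.9\varepsilon_{k+1}$. They are all at most $2.1$. Resource $X$ lasts beyond time $2.1$, because $\nu_K+0.9H<n_K+H$. As in the proof of Lemma~\ref{lm:fed}(ii), accepting at each level exactly the requests up to these times agrees with the acceptance rule. So on $\mathcal G$ the levels earn the same revenue under every policy, and they leave $2H(1/2+\zeta)$ units of $X$ for $f$. The seller observes $\zeta$ before $H$ units of $X'$ have been sold.

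\emph{The last pricing problem.} Let $\tilde\zeta$ equal $\zeta$ if (a) holds and $0$ otherwise. Consider $f$ and $o$ alone, with the sales of $f$ limited to $2Hv$, where $v=1/2+\tilde\zeta$. Their streams are independent of $v$. This system agrees with the true one on $\mathcal G$, so using it changes the comparison of expected revenues by $O(H/M)$.

Until the limit is reached, each of the $2H$ units of $X'$ goes to $f$ with probability $p=\phi/(1+\phi)\in[1/3,2/3]$. Such a sale earns the premium $\mu(p)=5-\ln(p/(1-p))$ over the price of $o$. On this interval $\mu'\le-4$. The function $\psi(p)=p\mu(p)$ is concave, with $\psi'\ge1$ and $\psi''$ bounded. Considering $p\le v$ and $p>v$ separately gives
\[
\mu(p)\min\{p,v\}\le\psi(v)-|v-p| .
\]
By Jensen's inequality and the symmetry of $\tilde\zeta$, any fixed price earns an expected premium of at most
\[
2H\,\E\big[\psi(v)-|v-p|\big]\le2H\psi(1/2)-2H\,\E|\tilde\zeta| .
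\]

A dynamic policy can use $p=1/2$ for the first $H$ units of $X'$, and $p=1/2+2\tilde\zeta$ for the rest. Given $\tilde\zeta$, the unrestricted sales of $f$ have mean $2Hv$ and variance at most $H/2$. The expected premium is therefore at least
\[
H\psi(1/2)+H\,\E\psi(1/2+2\tilde\zeta)-O(\sqrt H)\ge2H\psi(1/2)-O(H/M)-O(\sqrt H).
\]

Since $\E\zeta^4\le3(\E\zeta^2)^2$, H\"older's inequality gives $\E|\zeta|\ge(\E\zeta^2/3)^{1/2}$. Also $\E|\tilde\zeta|\ge\E|\zeta|-100\,\E\zeta^2$. Altogether,
\[
V-\Vf\ge H\big(\Omega(M^{-1/2})-O(M^{-1})-O(H^{-1/2})\big).
\]
Fix $M$ large, and then let $K$ be large. The right side is at least a positive constant times $H$, while $\bar rC=O(H)$. \qed

\end{document}
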